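# Synthetic-Powered Multiple Testing under Arbitrary Synthetic Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data can make multiple testing more powerful, but the analyst rarely knows how they depend on the real data. The `SynthBH` procedure of Lee et al. (2026) has false discovery rate (FDR) at most $(m_0/m)(\alpha+\varepsilon)$ when the real and pooled p-values satisfy a joint positive dependence condition. We show that this bound can fail without that condition, and we introduce `EndorseBH`, which needs positive dependence of the real p-values only. It keeps every Benjamini–Hochberg discovery, obeys the same bound for arbitrary pooled p-values, and has FDR at most $\alpha$ whenever they are valid. For sparse signals, we then find the largest limiting power compatible with keeping these discoveries at levels $\alpha$ and $\alpha+\varepsilon$. A second procedure, for independent real p-values, attains it. In the sparse Gaussian model, this power exceeds that of `SynthBH` when the synthetic sample is a constant factor larger than the real one. When it is a constant factor smaller, no procedure with these guarantees improves on Benjamini–Hochberg in the limit.

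## 1 Introduction

Studies that screen many hypotheses usually report their findings with an FDR guarantee, most often through the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995). When real observations are scarce, few hypotheses are rejected, and it is natural to supplement the sample with synthetic or auxiliary data.

Lee, Bashari, Dobriban and Romano (2026) proposed `SynthBH` for this purpose. Their main theorem bounds its FDR by $(m_0/m)(\alpha+\varepsilon)$. Here $m_0$ of the $m$ hypotheses are null, $\alpha$ is the target level, and $\varepsilon$ is a tolerance for poor synthetic data.

That theorem has two limitations. First, the p-values computed with synthetic data must depend positively on the null real p-values. This is hard to verify when the generator was trained on the real sample, or when its output was filtered after looking at that sample. Second, the bound is the same for perfect and for misleading synthetic data. BH on the real data at level $\alpha+\varepsilon$ has that bound too, and it rejects at least as much. The reason to prefer `SynthBH` is an FDR near $\alpha$ for good synthetic data, and the theorem does not establish this.

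We therefore ask: *With no condition on how the synthetic data depend on the real data, can the FDR be at most $\alpha+\varepsilon$ always and at most $\alpha$ when the synthetic data are valid, and how much power can such a procedure have?*

## 2 Synthetic Endorsements

**Setting.** Each hypothesis $H_j$ has a real-data p-value $p_j$ and a pooled p-value $\tilde p_j\in[0,1]$. A p-value is *valid* if it is at most $t$ with probability at most $t$, for all $t\in[0,1]$. The null $p_j$ are valid, and $\tilde p$ is an arbitrary random vector. Fix $\alpha,\varepsilon>0$ with $\beta:=\alpha+\varepsilon<1$. Let $\mathcal B$ be the BH rejection set computed from $p$ at level $\alpha$, and let $r=|\mathcal B|$.

We seek a rejection set $\mathcal R$ with three properties.

- **(C)** Containment: $\mathcal R\supseteq\mathcal B$.
- **(W)** Worst case: $\mathrm{FDR}\le\alpha+\varepsilon$ for every $\tilde p$.
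- **(V)** Valid case: $\mathrm{FDR}\le\alpha$ whenever each null $\tilde p_j$ is valid.

The condition in (V) concerns marginal distributions only.

**From pooled p-values to FDR control.** The hypotheses *endorsed at level* $s\in(0,1)$ are
$$
\mathcal E(s)=\{j:\tilde p_j\le s\,\psi(r/m)\},\qquad \psi(u)=\frac{u^2}{3\log^2(e/u)},\tag{1}
$$
with $\mathcal E(s)=\emptyset$ if $r=0$. Our main procedure adds endorsed hypotheses to $\mathcal B$. The threshold in (1) gives (V). Limits on the additions, set by the real data, give (W).

**Why the threshold is quadratic.** With $m_1$ non-nulls, BH leaves $\alpha m_1/m$ of its level unused. Adding one null to $\mathcal B$ raises the false discovery proportion by at most $m_1/r^2$. The unknown $m_1$ cancels, which suggests admitting each null with probability of order $\alpha(r/m)^2$. Theorem 4 shows that no procedure can avoid this square.

### 2.1 Key Contributions

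**A sharper bound under a weaker assumption.** Theorem 1 drops every dependence condition on $\tilde p$. It also replaces each tolerance term in the bound of Lee et al. by its minimum with a term that measures the quality of $\tilde p_j$. This gives (C), (W) and (V) together, in finite samples.

**A new procedure is necessary.** `SynthBH` satisfies neither (W) nor (V), even for independent real p-values (Proposition 1).

**Optimal power.** For a general class of sparse alternatives, Theorems 2–4 identify the best limiting power under (C), (W) and (V). They also locate, up to a logarithmic factor, how small the pooled p-values must be for any gain over BH. The impossibility results cover all procedures.

## 3 Related Work

**Inference with synthetic data.** The setting and the tolerance $\varepsilon$ are those of Lee et al. (2026), the closest work. Bashari et al. (2025) prove bounds that interpolate between $\alpha$ and $\alpha+\varepsilon$ for monotone losses, a class that excludes the false discovery proportion.

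**FDR control under dependence.** We use the dependency-control lemma of Blanchard and Roquain (2008), which builds on Benjamini and Yekutieli (2001). Our Lemma 3 is a form of their reshaping argument. `SynthBH` is compliant at level $\beta$ in the sense of Dwork et al. (2021). Hence Su (2018, Theorem 3) bounds its FDR by $\beta+\beta\log(1/\beta)$ for positively dependent real p-values and arbitrary $\tilde p$. Proposition 1 adapts Su's adversary, which exploits the smallest null p-value.

**Enlarging the BH rejection set.** Solari and Goeman (2017) and Goeman (2026) spend the level that BH leaves unused, the latter through the e-closure principle of Xu et al. (2025). Ramdas (2026) keeps a baseline rejection set and spends the unused fraction $m_1/m$ on further e-values. The level-$\alpha$ half of Theorem 1 is an instance of that mechanism, which we do not claim as new. Our contributions are the simultaneous protection against invalid $\tilde p$, the optimal power, and the matching impossibility results.

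**Other tools.** Adding a fixed proportion of rejections is the augmentation device of van der Laan et al. (2004). Our second procedure uses a confidence envelope (Genovese and Wasserman, 2004), extended to arbitrary sets as in Blanchard et al. (2020). The impossibility proofs use posterior null probabilities in the two-groups model (Efron et al., 2001).

## 4 Multiple Testing with Arbitrary Synthetic Data

### 4.1 Notations

Let $I_0\subseteq[m]=\{1,\dots,m\}$ be the set of nulls. Put $m_0=|I_0|$, $m_1=m-m_0$ and $\pi_i=m_i/m$. Write $\mathrm{FDP}(\mathcal R)=|\mathcal R\cap I_0|/|\mathcal R|$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. We use the conventions $0/0=0$ and $0\cdot\infty=0$. Let $h_m=\sum_{k\le m}1/k$.

We measure the invalidity of the pooled p-values by
$$
\Gamma_j=\sup_{0<t\le1}\frac{\mathbb P(\tilde p_j\le t)}{t}\in[1,\infty],\qquad \bar\Gamma=\frac1m\sum_{j\in I_0}\Gamma_j .
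$$
Thus $\tilde p_j$ is valid exactly when $\Gamma_j=1$. The procedures do not use these quantities.

### 4.2 Review of BH and `SynthBH`

For BH, $r$ is the largest $k\ge0$ with $\#\{j:p_j\le\alpha k/m\}\ge k$, and $\mathcal B=\{j:p_j\le\alpha r/m\}$. The count $r$ is coordinatewise nonincreasing in $p$.

`SynthBH` considers the nested sets
$$
\mathcal S_k=\{j:p_j\le\alpha k/m\}\cup\{j:p_j\le\beta k/m,\ \tilde p_j\le\alpha k/m\}.
$$
It rejects $\mathcal S_{k^*}$, where $k^*$ is the largest $k$ with $|\mathcal S_k|\ge k$. By nesting, $|\mathcal S_{k^*}|=k^*$. The weighted version replaces $\beta$ by $\alpha+\varepsilon w_j$, for fixed weights $w_j\ge0$ that sum to $m$.

**Definition 1.** The vector $p$ is *weakly PRDS* on $I_0$ if $t\mapsto\mathbb P(p\in A\mid p_j\le t)$ is nondecreasing for every $j\in I_0$ and every increasing set $A$.

Lee et al. assume more, namely that this holds with $(p,\tilde p)\in A$ in place of $p\in A$. They conclude that
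$$
\mathrm{FDR}\le\pi_0\alpha+\frac1m\sum_{j\in I_0}\varepsilon w_j,\tag{2}
$$
which equals $\pi_0\beta$ for unit weights.

**Proposition 1 (Limits of `SynthBH`).** Each of the following occurs for unweighted `SynthBH` with independent real p-values and uniform nulls.

(a) For every $m$, the FDR can equal $\pi_0\beta h_m$, with $m_0=1$.

(b) There are models for which
$$
\liminf_{m\to\infty}\mathrm{FDR}\ge\sum_{k\ge1}e^{-\beta(k-1)}(1-e^{-\beta})\min\{1/k,\ \varepsilon/\beta\}.
$$
The sum exceeds $0.28$ at $\alpha=\varepsilon=0.1$. It is asymptotic to $\beta\log(1/\beta)$ as $\alpha=\varepsilon\to0$.

(c) For every $m$, the FDR can exceed $\alpha$ with valid $\tilde p$, even under the assumption of Lee et al.

### 4.3 The `EndorseBH` and `CertifyBH` Procedures

In parts (a) and (b), the synthetic data choose the rank $k^*$ after seeing the real data. Our first procedure fixes the rank at $r$. An optional parameter $\lambda$ reserves part of the tolerance for hypotheses whose real p-values are far from significant.

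> **Algorithm 1: `EndorseBH`**
>
> **Input:** $p$, $\tilde p$, levels $\alpha,\varepsilon$, weights $(w_j)$, and $\lambda\in[0,1]$ (default $0$).
>
> **Step 1:** Compute $\mathcal B$, $r$ and $\mathcal E=\mathcal E(\alpha)$.
>
> **Step 2:** Set $\mathcal R_1=\mathcal B\cup\{j\in\mathcal E:p_j\le(\alpha+(1-\lambda)\varepsilon w_j)r/m\}$.
>
> **Step 3:** Add members of $\mathcal E\setminus\mathcal R_1$ in increasing order of $\tilde p_j$, until $\lfloor\lambda\varepsilon|\mathcal R_1|/(1-\beta)\rfloor$ have been added or none remain.
>
> **Return:** The resulting set $\mathcal R$.

For independent real p-values, the number of nulls below each threshold is concentrated. This allows a search over many rejection sets.

> **Algorithm 2: `CertifyBH`**
>
> **Input:** $p$, $\tilde p$, and levels $\alpha,\varepsilon$. Put $\omega=\min\{\alpha,\varepsilon\}$ and $L=\log(8m^2/\omega)$.
>
> **Step 1:** Compute $\mathcal B$ and $r$. If $r<r_0:=144L/\omega^2$, return $\mathcal B$. Otherwise put $\delta=3\sqrt{L/r}$ and $\mathcal E=\mathcal E(\alpha(1-\beta)/4)$.
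>
> **Step 2:** For $t\ge\alpha r/m$ and $0\le\ell\le|\mathcal E|$, let $\mathcal C=\mathcal C(t,\ell)$ be the union of $\{j:p_j\le t\}$ and the $\ell$ members of $\mathcal E$ with the smallest $p_j$. Call $\mathcal C$ *certified* if, for some $v\ge0$,
> $$mt\le(\alpha-2\delta)|\mathcal C|,\qquad mv+\#\{j\in\mathcal C:p_j>v\}\le(\beta-2\delta)|\mathcal C|.\tag{3}$$
>
> **Return:** A certified set with the most members of $\mathcal E$, or $\mathcal B$ if there is none.

Ties are broken by a fixed rule. Both procedures satisfy (C) by construction.

### 4.4 Computational Complexity

`EndorseBH` needs two sorts and takes $O(m\log m)$ time. For `CertifyBH`, it suffices to try $t$ and $v$ among $0$, $\alpha r/m$ and the real p-values, so it runs in polynomial time.

### 4.5 Theoretical Guarantee

**Theorem 1 (`EndorseBH` controls the FDR).** Suppose the null real p-values are valid and $p$ is weakly PRDS on $I_0$. Let $\tilde p$ be arbitrary. For $\lambda=0$,
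$$
\mathrm{FDR}\le\pi_0\alpha+\frac1m\sum_{j\in I_0}\min\{\varepsilon w_j,\ \alpha\pi_1\Gamma_j\}.\tag{4}
$$
For every $\lambda\in[0,1]$,
$$
\mathrm{FDR}\le\min\{\alpha+\varepsilon,\ \pi_0\alpha+\alpha\pi_1\bar\Gamma\}.\tag{5}
$$
In particular, (W) and (V) hold.

Bound (4) is never larger than (2). For valid pooled p-values it is at most $\alpha(1-\pi_1^2)$. Under the global null it equals $\alpha$, whatever the synthetic data are.

**Remark 1.** Real conformal p-values are PRDS under the conditions of Bates et al. (2023). Theorem 1 therefore covers conformal outlier detection even when the synthetic sample is generated from, or filtered with, the calibration and test data.

**Remark 2.** For arbitrarily dependent real p-values, (4) and (5) hold if Algorithm 1 is run on $h_mp_j$ in place of $p_j$.

**Theorem 2 (`CertifyBH` controls the FDR).** Suppose the real p-values are independent and the null ones are valid. Let $\tilde p$ be arbitrary. Then `CertifyBH` satisfies
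$$
\mathrm{FDR}\le\min\{\alpha+\varepsilon,\ \pi_0\alpha+\alpha\pi_1(3+\bar\Gamma)/4\}.
$$
In particular, (W) and (V) hold.

## 5 Application: Detecting Sparse Signals

For each $m$, let $(\theta_j,p_j,\tilde p_j)_{j\in[m]}$ be i.i.d. The label $\theta_j\sim\mathrm{Bernoulli}(\pi)$ equals $1$ for a non-null. Put $M=m\pi$, and suppose that $\pi\to0$ and $M/\log m\to\infty$.

Given $\theta_j=0$, $p_j$ is uniform and $\tilde p_j$ is valid. Given $\theta_j=1$, $p_j$ has distribution function $F$ with a nonincreasing density $f$, and $\tilde p_j$ has distribution function $\tilde F$. These laws may vary with $m$, and $p_j$ and $\tilde p_j$ may be dependent. We assume that
$$
F(x\pi)\to G(x)\quad\text{for every }x>0 .
$$
The limit $G$ is concave and nondecreasing, and the convergence is uniform on compact subsets of $(0,\infty)$.

We also assume that BH has nontrivial power, in the following sense. The concave function $g(x)=\alpha G(x)-(1-\alpha)x$ is positive somewhere. It then has a unique positive root $x_0$, and it is positive before $x_0$ and negative after. We require $T_0:=G(x_0)<1$, and put $\rho=x_0/\alpha=x_0+T_0$.

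Let $V(t)$ and $S(t)$ count the nulls and the non-nulls with $p_j\le t$.

**Lemma 1.** For every $a>0$, both $\sup_{a\pi\le t\le1}|V(t)/(mt)-1|$ and $\sup_t|S(t)/M-F(t)|$ tend to zero in probability. Moreover, $r/M\to\rho$, $|\mathcal B\cap I_0|/M\to x_0$ and $|\mathcal B\setminus I_0|/M\to T_0$ in probability.

Let $\mathrm{TPP}=|\mathcal R\setminus I_0|/m_1$. A procedure *attains power* $T$ if $\mathrm{TPP}\ge T-o_P(1)$. Define
$$
c(y,T)=\min_{x\ge y}\{x+(T-G(x))_+\},
$$
$$
T^*=\max\{T\le1:\ y\le\alpha(y+T)\text{ and }c(y,T)\le\beta(y+T)\text{ for some }y\ge x_0\}.\tag{6}
$$
To interpret (6), suppose we reject the $yM$ smallest null and the $TM$ smallest non-null real p-values. The first constraint is (V). If the pooled p-values were misleading, the same set could contain all $xM$ nulls below $x\pi$, and every rejection above $x\pi$ could be false. The second constraint is therefore (W).

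We call the pooled evidence

- *strong* if $\tilde F\big(a\pi^2/\log^2(1/\pi)\big)\to1$ for every $a>0$;
- *weak* if $\tilde F(a\pi^2)\to0$ for every $a>0$.

All weights in this section equal one.

**Theorem 3 (Power).**

(a) If the pooled evidence is strong, `CertifyBH` attains power $T^*$. Moreover, $T^*>T_0$.

(b) If the pooled evidence is strong, the TPP of `EndorseBH` converges in probability to
$$
\min\Big\{1,\ G_\lambda+\frac{\lambda\varepsilon(x_0+G_\lambda)}{1-\beta}\Big\},\qquad G_\lambda=G\big((\beta-\lambda\varepsilon)\rho\big).
$$
For constant $G$ and $\lambda=1$, this limit equals $T^*$.

(c) Suppose $\mathbb P(\max\{p_j,\tilde p_j\}\le a\pi\mid\theta_j=0)=o(\pi)$ for every $a>0$. Let $\kappa$ be the positive root of $G(\beta\kappa)=(1-\alpha)\kappa$, and put $T_S=G(\beta\kappa)$. Then `SynthBH` has $\mathrm{TPP}\le T_S+o_P(1)$, and $T_S\le T^*$. The last inequality is strict if $T_S<1$ and the left derivative of $G$ at $\beta\kappa$ is below $1$.

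Under the conditions of (a) and (c), the stronger guarantees thus cost no limiting power, whatever the shape of $G$.

**Theorem 4 (Optimality).** Consider any sequence of possibly randomized procedures based on $(p,\tilde p)$. Suppose they satisfy (C), and that they satisfy (V) whenever the real p-values are independent with uniform nulls.

(a) If they also satisfy (W) for such real p-values, they attain no power above $T^*$.

(b) If the pooled evidence is weak, then $|\mathcal R\setminus\mathcal B|=o_P(M)$.

**Corollary 1 (Gaussian means).** Suppose each hypothesis is tested by a one-sided z-test, with $n$ real and $N$ synthetic observations drawn independently from the same Gaussian law. Fix $N/n\in(0,\infty)$ and $h\in\mathbb R$. Let the real z-statistic have mean $0$ under the null and mean $\Phi^{-1}(1-\pi)+h$ otherwise.

- BH and `SynthBH` both have limiting power $\Phi(h)$.
- If $N>n$, `EndorseBH` with $\lambda=1$ attains the optimal power
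$$
T^*=\min\Big\{1,\ \Phi(h)\Big(1+\frac{\varepsilon}{(1-\alpha)(1-\alpha-\varepsilon)}\Big)\Big\}.
$$
- If $N<n$, every procedure with (C) and (V) has limiting power $\Phi(h)$.

## 6 Discussion

The dependence condition on the synthetic data can be removed, and level $\alpha$ can be guaranteed whenever the pooled p-values are valid. For sparse signals, independent real p-values and strong pooled evidence, (6) gives the exact limit on power under these guarantees.

The power comparisons are asymptotic, and they concern power attained with probability tending to one. We do not claim finite-sample domination. Indeed, `EndorseBH` with $\lambda=0$ rejects a subset of what `SynthBH` rejects. The constants in `CertifyBH` are large, so its role is mainly to show that $T^*$ is attainable. Two questions remain open: the optimal power for nonconstant $G$ when the guarantees must hold under PRDS, and the logarithmic gap between strong and weak evidence.

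## References

M. Bashari, Y. Lee, R. M. Lotan, E. Dobriban, and Y. Romano. General synthetic-powered inference. arXiv:2509.20345, 2025.

S. Bates, E. Candès, L. Lei, Y. Romano, and M. Sesia. Testing for outliers with conformal p-values. *Annals of Statistics*, 2023.

Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B*, 1995.

Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 2001.

G. Blanchard, P. Neuvial, and E. Roquain. Post hoc confidence bounds on false positives using reference families. *Annals of Statistics*, 2020.

G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2008.

C. Dwork, W. Su, and L. Zhang. Differentially private false discovery rate control. *Journal of Privacy and Confidentiality*, 2021.

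B. Efron, R. Tibshirani, J. D. Storey, and V. Tusher. Empirical Bayes analysis of a microarray experiment. *JASA*, 2001.

C. Genovese and L. Wasserman. A stochastic process approach to false discovery control. *Annals of Statistics*, 2004.

J. Goeman. A uniform improvement of the Benjamini–Hochberg procedure via e-closure. arXiv:2606.01854, 2026.

Y. Lee, M. Bashari, E. Dobriban, and Y. Romano. Synthetic-powered multiple testing with FDR control. arXiv:2602.16690, 2026.

A. Ramdas. Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279, 2026.

A. Solari and J. Goeman. Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg. *Biometrical Journal*, 2017.

W. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

M. van der Laan, S. Dudoit, and K. Pollard. Augmentation procedures for control of the generalized family-wise error rate and tail probabilities for the proportion of false positives. *Statistical Applications in Genetics and Molecular Biology*, 2004.

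Z. Xu, A. Solari, L. Fischer, R. de Heide, A. Ramdas, and J. Goeman. Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517, 2025.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The process $V(t)/(mt)$ is a reverse martingale with mean $1-\pi$, and its variance at $t=a\pi$ is at most $1/(aM)$. Doob's inequality gives the first claim. The second follows from $m_1/M\to1$ and the Dvoretzky–Kiefer–Wolfowitz inequality.

Write $k=uM$. Uniformly in $u\ge a$, the number of real p-values at most $\alpha k/m$ is
$$
M\{\alpha u(1+o_P(1))+F(\alpha u\pi)+o_P(1)\}.
$$
With probability tending to one, this is below $k$ for all $u\ge2/(1-\alpha)$. On compact ranges of $u$, its difference from $k$ is $M\{g(\alpha u)/\alpha+o_P(1)\}$. The sign change of $g$ at $x_0$ gives $r/M\to\rho$. Evaluating $V$ and $S$ at $\alpha r/m$ gives the remaining limits. ∎

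### A.2 Proof of Proposition 1

Let the null real p-values be independent uniforms, and let $U$ be their minimum. Give the non-nulls the constant p-values $\beta(i+1)/m$, for $i=1,\dots,m_1$. Put $K=\lceil mU/\beta\rceil$. If $K\le m_1+1$, set $\tilde p_j=0$ for the null that attains $U$ and for the first $K-1$ non-nulls. Set all other pooled p-values to $1$.

Suppose $K\le m_1+1$. These $K$ hypotheses lie in $\mathcal S_K$, so $k^*\ge K$. For $k\ge K$, the $i$-th non-null lies in $\mathcal S_k$ only if $i\le K-1$ or $i+1\le\alpha k/\beta$. Hence
$$
|\mathcal S_k\setminus I_0|\le\max\{K,\ \alpha k/\beta\}-1.\tag{7}
$$

(a) Take $m_0=1$. By (7), $|\mathcal S_k|<k$ for $k>K$. Thus $\mathrm{FDP}=1/K$ when $K\le m$, and otherwise the null is not rejected. Each value of $K$ in $[m]$ has probability $\beta/m$, so the FDR is $\beta h_m/m$.

(b) Take $m_1=\lfloor\sqrt m\rfloor$. By (7) with $k=k^*$, we have $\mathrm{FDP}\ge\min\{1/K,\varepsilon/\beta\}$ when $K\le m_1+1$. Since $mU$ converges in law to a standard exponential, Fatou's lemma gives the bound. For $\alpha=\varepsilon$, the sum equals
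$$
-(e^\beta-1)\log(1-e^{-\beta})-(1-e^{-\beta})/2,
$$
which gives the last two statements.

(c) Let all hypotheses be null and all $2m$ p-values be independent uniforms. The FDR is then the probability of any rejection, and $\mathbb P(\mathcal B\ne\emptyset)=\alpha$. `SynthBH` also rejects on the event $\{\mathcal B=\emptyset,\ p_1\le\beta/m,\ \tilde p_1\le\alpha/m\}$, which has positive probability. ∎

### A.3 Proof of Theorem 1

**Decomposing the FDP.** If $r=0$, nothing is rejected. Otherwise, let $V=|\mathcal B\cap I_0|$, and let $X$ be the number of nulls in $\mathcal R\setminus\mathcal B$. Since $r-V\le\min\{r,m_1\}$,
$$
\mathrm{FDP}(\mathcal R)\le\frac{V+X}{r+X}=\frac Vr+\frac{X(r-V)}{r(r+X)}\le\frac Vr+X\min\Big\{\frac1r,\frac{m_1}{r^2}\Big\}.
$$
Thus $\mathrm{FDP}(\mathcal R)\le\sum_{j\in I_0}D_j$, where
$$
D_j=\frac{\mathbf 1\{j\in\mathcal B\}}r+\mathbf 1\{j\in\mathcal R\setminus\mathcal B\}\min\Big\{\frac1r,\frac{m_1}{r^2}\Big\}.
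$$

**Bounding each term in two ways.** Each event $\{r<x\}$ is an increasing set in $p$. Weak PRDS and Lemma 2 below give
$$
\mathbb E\big[\mathbf 1\{p_j\le ar/m\}/r\big]\le a/m\qquad(j\in I_0,\ a>0).\tag{8}
$$
For every $\lambda$ we have $\mathcal R\setminus\mathcal B\subseteq\mathcal E(\alpha)$. By (8) and Lemma 3 below,
$$
\mathbb ED_j\le(\alpha+\alpha\pi_1\Gamma_j)/m.
$$
Summing over $I_0$ gives the second bound in (5).

If $\lambda=0$, we also have $D_j\le\mathbf 1\{p_j\le(\alpha+\varepsilon w_j)r/m\}/r$. So (8) gives $\mathbb ED_j\le(\alpha+\varepsilon w_j)/m$. Taking the smaller bound for each $j$ proves (4).

**The effect of Step 3.** The preceding argument, with tolerance $(1-\lambda)\varepsilon$, gives $\mathrm{FDR}(\mathcal R_1)\le\beta-\lambda\varepsilon$. Step 3 removes no true discovery, and it multiplies the size of the set by at most $(1-\beta+\lambda\varepsilon)/(1-\beta)$. Therefore
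$$
1-\mathrm{FDP}(\mathcal R)\ge\frac{1-\beta}{1-\beta+\lambda\varepsilon}\big(1-\mathrm{FDP}(\mathcal R_1)\big).
$$
This also holds when both sets are empty. Taking expectations gives $\mathrm{FDR}(\mathcal R)\le\beta$. ∎

PRDS was used only in (8), so Lemma 2(ii) proves Remark 2. It remains to give the two lemmas.

**Lemma 2 (Blanchard and Roquain, 2008, Lemma 3.2).** Let $U$ be a valid p-value, let $K$ take values in $\{0,\dots,m\}$, and let $a>0$.

(i) If $u\mapsto\mathbb P(K<x\mid U\le u)$ is nondecreasing for every $x$, then $\mathbb E[\mathbf 1\{U\le aK\}/K]\le a$.

(ii) Under any dependence, $\mathbb E[\mathbf 1\{h_mU\le aK\}/K]\le a$.

**Lemma 3.** Under any dependence, $\mathbb E[\mathbf 1\{j\in\mathcal E(s)\}/r^2]\le s\Gamma_j/m^2$.

*Proof.* For $u=r/m>0$, we have $u^{-2}=1+\int_u^12z^{-3}\,dz$. Since $\psi$ is increasing on $(0,1]$,
$$
\frac{\mathbf 1\{\tilde p_j\le s\psi(u)\}}{u^2}\le\mathbf 1\{\tilde p_j\le s\psi(1)\}+\int_0^1\frac{2}{z^3}\mathbf 1\{\tilde p_j\le s\psi(z)\}\,dz .
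$$
The right side does not involve $r$. Its expectation is at most
$$
s\Gamma_j\Big(\frac13+\frac23\int_0^1\frac{dz}{z\log^2(e/z)}\Big)=s\Gamma_j.\qquad∎
$$

### A.4 Proof of Theorem 2

**A concentration event.** On an enlarged probability space, write each null $p_j$ as its quantile function evaluated at a uniform variable $U_j$. The $U_j$ can be taken independent of one another and of the non-null real p-values. Validity gives $U_j\le p_j$. Let $V_U(t)=\#\{j\in I_0:U_j\le t\}$.

By Bernstein's inequality and a union bound, the event
$$
\Omega=\big\{|V_U(i/m)-\pi_0i|\le\sqrt{2iL}+2L/3\text{ for all }i\in[m]\big\}
$$
fails with probability at most $\zeta:=2me^{-L}=\omega/(4m)$.

Suppose that $\Omega$ holds and $r\ge r_0$. Then $\zeta\le\delta\le\omega/4$ and $r\ge L\ge2$. Rounding $mt$ up and down shows that, for integers $r\le k\le m$ and all $0\le t\le k/m$,
$$
|V_U(t)-m_0t|\le\sqrt{2kL}+2L/3+1\le3\sqrt{kL}\le\delta k.\tag{9}
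$$

**The worst-case bound.** On $\Omega\cap\{r\ge r_0\}$, (9) gives $\mathrm{FDP}(\mathcal B)\le\alpha+\delta\le\beta-\zeta$. On the same event, a certified set $\mathcal C$ of size $k$ contains at most
$$
V_U(v)+\#\{j\in\mathcal C:p_j>v\}\le(\beta-\delta)k
$$
nulls, by (3) and (9). So the output has FDP at most $\beta-\zeta$ on this event.

On $\{r<r_0\}$ the output is $\mathcal B$. Let $r_j\ge r$ be the BH count after $p_j$ is replaced by zero. It is independent of $p_j$, and it equals $r$ when $j\in\mathcal B$. Hence
$$
\mathbb E[\mathrm{FDP}(\mathcal B)\mathbf 1\{r<r_0\}]\le\sum_{j\in I_0}\mathbb E\frac{\mathbf 1\{p_j\le\alpha r_j/m,\ r_j<r_0\}}{r_j}\le\alpha\,\mathbb P(r<r_0).
$$
Since $\alpha\le\beta-\zeta$, we obtain $\mathrm{FDR}\le\beta-\zeta+\mathbb P(\Omega^c)\le\beta$.

**The bound in terms of $\bar\Gamma$.** Put $D=V_U(\alpha r/m)/r$, so that $D\ge\mathrm{FDP}(\mathcal B)$. Given the other real p-values, $r$ is a nonincreasing function of $U_j$. Lemma 2(i) therefore gives $\mathbb ED\le\pi_0\alpha$.

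If $m_1=0$, then $\mathrm{FDP}(\mathcal R)=\mathrm{FDP}(\mathcal B)$ and the bound follows. So assume $m_1\ge1$, which implies $\zeta\le\alpha\pi_1/4$.

Suppose that $\Omega$ holds and a certified set is returned. Let $X=|\mathcal E\cap I_0|$. By (3) and (9),
$$
\mathrm{FDP}(\mathcal R)\le\pi_0(\alpha-2\delta)+\delta+X/r,\qquad D\ge\pi_0\alpha-\delta .
$$
Thus $\mathrm{FDP}(\mathcal R)\le D+2\delta\pi_1+X/r$. Also $r-m_1\le(\alpha+\delta)r\le\beta r$, so $(1-\beta)r\le m_1$. Whatever set is returned, it follows that
$$
\mathrm{FDP}(\mathcal R)\le D+\mathbf 1_{\Omega^c}+\frac{\alpha\pi_1}2+\frac{m_1X}{(1-\beta)r^2}.
$$
By Lemma 3 with $s=\alpha(1-\beta)/4$, the last term has mean at most $\alpha\pi_1\bar\Gamma/4$. Taking expectations completes the proof. ∎

### A.5 Proof of Theorem 3

**Endorsements identify the non-nulls.** Fix $s$. By Lemma 1, for a small enough $a>0$, the threshold $s\psi(r/m)$ lies between $a\pi^2/\log^2(1/\pi)$ and $\pi^2$ with probability tending to one. The expected number of null pooled p-values at most $\pi^2$ is at most $m\pi^2=o(M)$. With strong evidence, $\mathcal E(s)$ therefore differs from the set of non-nulls in $o_P(M)$ elements.

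**Part (a).** The function $c$ is continuous. It is convex, being a partial minimum of a jointly convex function. So the feasible pairs $(y,T)$ in (6) form a compact convex set.

We have $c(x_0,T_0)=x_0<\beta\rho$. For small $d>0$, the pair $(x_0+d^2,T_0+d)$ thus satisfies every constraint strictly. This proves $T^*>T_0$. Mixing this pair with an optimal one gives strictly feasible pairs $(y,T)$ with $T$ arbitrarily close to $T^*$.

Fix such a pair. Since $y>x_0$, we have $T>(1-\alpha)y/\alpha>G(y)$. Consider $\mathcal C=\mathcal C(y\pi,\lfloor TM\rfloor)$. Up to $o_P(M)$ elements, it consists of the nulls with $p_j\le y\pi$ and the $\lfloor TM\rfloor$ non-nulls with the smallest $p_j$. By Lemma 1, for each fixed $x\ge y$,
$$
|\mathcal C|/M\to y+T,\qquad\#\{j\in\mathcal C:p_j>x\pi\}/M\to(T-G(x))_+
$$
in probability.

Take $v=x\pi$, where $x$ attains $c(y,T)$. Since $M/\log m\to\infty$, we have $\mathbb P(r\ge r_0)\to1$ and $\delta=o_P(1)$. By strict feasibility, $\mathcal C$ is certified with probability tending to one. The output then has at least $\lfloor TM\rfloor$ endorsed members, so $\mathrm{TPP}\ge T-o_P(1)$. Letting $T$ approach $T^*$ proves (a).

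**Part (b).** By Lemma 1, $\mathcal R_1$ contains $(x_0+o_P(1))M$ nulls and $(G_\lambda+o_P(1))M$ non-nulls. The set $\mathcal E\setminus\mathcal R_1$ contains $(1-G_\lambda+o_P(1))M$ non-nulls and $o_P(M)$ nulls. Step 3 then gives the stated limit.

If $G\equiv T_0$, then $c(y,T)=y+T-T_0$ for $T\ge T_0$. The second constraint in (6) becomes $(1-\beta)(y+T)\le T_0$, so $y=x_0$ is optimal. Using $x_0=\alpha T_0/(1-\alpha)$, we get
$$
T^*=\min\Big\{1,\ T_0+\frac{\varepsilon T_0}{(1-\alpha)(1-\beta)}\Big\}.\tag{10}
$$
This equals the limit at $\lambda=1$.

**Part (c).** We have $r\le k^*\le V(\beta k^*/m)+m_1$. By Lemma 1, $u=k^*/M$ lies in $[\rho/2,\ 2/(1-\beta)]$ with probability tending to one. The assumption on the null pairs then gives
$$
k^*\le V(\alpha k^*/m)+S(\beta k^*/m)+o_P(M).
$$
Hence $(1-\alpha)u\le G(\beta u)+o_P(1)$.

The function $z\mapsto G(\beta z)-(1-\alpha)z$ is concave and positive on $(0,\rho)$. It therefore has a unique positive root $\kappa\ge\rho$, beyond which it is negative. Thus $u\le\kappa+o_P(1)$, and $\mathrm{TPP}\le S(\beta k^*/m)/m_1\le T_S+o_P(1)$.

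The pair $(\alpha\kappa,T_S)$ is feasible in (6), as the choice $x=\beta\kappa$ shows. So $T_S\le T^*$. If the left derivative of $G$ at $\beta\kappa$ is below $1$, a slightly smaller $x$ makes the second constraint strict. If also $T_S<1$, then $T$ can be increased. ∎

### A.6 Proof of Theorem 4

We apply (V) and (W) conditionally on the labels and then average. Let $\Lambda(t)=\pi f(t)/(1-\pi)$ be the posterior odds of $\theta_j=1$ given $p_j=t$. It is nonincreasing in $t$.

**Part (a): an averaged rejection set.** Suppose power $T$ is attained. Put $Y=|\mathcal R\cap I_0|/M$ and $Z=|\mathcal R\setminus I_0|/M$. By (C) and Lemma 1, there are events $A_m$ with probability tending to one on which
$$
Y\ge x_0-o(1),\qquad T-o(1)\le Z\le1+o(1),
$$
with deterministic error terms. Let $W=\mathbf 1_{A_m}/(Y+Z)$, which is uniformly bounded for large $m$.

We have $\mathbb E[W(Y+Z)]\to1$, and (V) gives $\mathbb E[WY]\le\alpha$. Hence $\mathbb EW\ge1-\alpha-o(1)$. Pass to a subsequence along which $\mathbb E[WY]/\mathbb EW\to y$ and $\mathbb E[WZ]/\mathbb EW\to T'$. Then
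$$
y\ge x_0,\qquad T\le T'\le1,\qquad \mathbb EW\to\frac1{y+T'},\qquad y\le\alpha(y+T').
$$
In particular, $T'\ge(1-\alpha)y/\alpha\ge G(y)$. It remains to show that $c(y,T')\le\beta(y+T')$.

**Part (a): switching the labels.** Keep $(p,\tilde p)$ and $\mathcal R$, and draw new labels $\theta'_j$ with independent coins. Change a label $1$ to $0$ with probability $\min\{1,1/\Lambda(p_j)\}$. Change a label $0$ to $1$ with probability $\min\{1,\Lambda(p_j)\}$.

At $p_j=t$, both changes have density $\min\{\pi f(t),1-\pi\}$. So $(\theta',p)$ has the same law as $(\theta,p)$, and (W) applies with $\theta'$ as the truth. Given the original data and labels, $\theta'_j=0$ has probability $q_{\theta_j}(p_j)$, where
$$
q_0=(1-\Lambda)_+,\qquad q_1=\min\{1,1/\Lambda\}.
$$
Both functions are nondecreasing. By (W),
$$
\beta\ge\mathbb E\Big[\frac WM\sum_{j\in\mathcal R}q_{\theta_j}(p_j)\Big].\tag{11}
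$$

**Part (a): bounding the sum.** Let $s=y\pi$, and let $u$ be the smallest number in $[s,1]$ with $F(u)\ge T'$. Since $F(s)\to G(y)\le T'$, we have $F(u)\to T'$. Put $b_0=q_0(s)$, $b_1=q_1(u)$ and
$$
\Delta=\sum_{j=1}^m\big(b_{\theta_j}-q_{\theta_j}(p_j)\big)_+ .
$$
The sum in (11) is at least $M(b_0Y+b_1Z)-\Delta$.

The terms of $\Delta$ are i.i.d. and lie in $[0,1]$. They vanish for nulls with $p_j>s$ and for non-nulls with $p_j>u$. Hence $\operatorname{Var}\Delta\le\mathbb E\Delta\le(y+1)M$, and
$$
\frac{\mathbb E\Delta}M=(1-\pi)yb_0+F(u)b_1-J,
$$
where
$$
J=\frac1\pi\int_0^s(1-\pi-\pi f)_++\frac1\pi\int_0^u\min\{\pi f,1-\pi\}
=(1-\pi)y+\frac1\pi\int_s^u\min\{\pi f,1-\pi\}.
$$
Since $W$ is bounded, (11) gives $\beta\ge J\,\mathbb EW-o(1)$.

Because $f$ is nonincreasing, $J=(1-\pi)x+F(u)-F(x\pi)$ for some $x$ with $s\le x\pi\le u$. Also $J\le y+1$, so $x$ is bounded. Local uniform convergence now gives
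$$
J=x+(T'-G(x))_++o(1)\ge c(y,T')-o(1).
$$
Thus $(y,T')$ is feasible in (6), and $T\le T'\le T^*$.

**Part (b): a valid imitation of the pooled p-values.** By weak evidence and a diagonal argument, we can choose $\tau=\tau_m$ with $\tau/\pi^2\to\infty$, $\tau/\pi\to0$ and $\tilde F(\tau)\to0$.

If $\tilde p_j\le\tau$, put $\tilde p'_j=\tilde p_j$. Otherwise, draw $\tilde p'_j$ afresh from the law of $\tilde p_j$ given $p_j$ and $\{\tilde p_j>\tau\}$, without using $\theta_j$. Then $(p,\tilde p')$ has the same law as $(p,\tilde p)$.

Put $\xi=1/(1+2\pi/\tau)$, and take $m$ large enough that $\pi\le1/2$. For $t\le\tau$, we have $\mathbb P(\tilde p'_j\le t\mid\theta_j=0)\le t$. For $t>\tau$,
$$
\mathbb P(\tilde p'_j\le t\mid\theta_j=0)\le\frac{\mathbb P(\tilde p_j\le t)}{1-\pi}\le t+2\pi\le t/\xi .
$$
Now toss one independent coin. With probability $\xi$, supply $\tilde p'$ to the procedure. Otherwise, supply the vector of ones. The supplied null p-values are valid, so (V) applies.

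With the vector of ones, $\mathcal R$ depends only on $p$ and independent randomness. Its conditional expected FDP is the average of $1/(1+\Lambda(p_j))$ over $\mathcal R$. This is at least the average over $\mathcal B$, because $\mathcal B\subseteq\mathcal R$ consists of the smallest real p-values. For independent p-values with uniform nulls, BH has FDR exactly $\pi_0\alpha$ (Benjamini and Yekutieli, 2001). So this branch has FDR at least $(1-\pi)\alpha$.

Let $\mathrm{FDR}'$ be the FDR with input $\tilde p'$. We have shown that $(1-\xi)(1-\pi)\alpha+\xi\,\mathrm{FDR}'\le\alpha$. Therefore
$$
\mathrm{FDR}'\le\alpha+\alpha\pi/\xi=\alpha+\alpha(\pi+2\pi^2/\tau)=\alpha+o(1).\tag{12}
$$

**Part (b): additions raise $\mathrm{FDR}'$.** Let $\eta=\Lambda/(1+\Lambda)$ and $\chi(t)=\mathbb P(\tilde p_j\le\tau\mid p_j=t)$. Conditioning on an event of probability $1-\chi$ raises any probability by at most $\chi$. Hence
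$$
\mathbb P(\theta_j=1\mid p,\tilde p')\le\eta(p_j)+\chi(p_j)+\mathbf 1\{\tilde p'_j\le\tau\}.
$$
Summed over all $j$, the last two terms have mean at most $2m(\tau+\pi\tilde F(\tau))=o(M)$.

For fixed $x$, the sum $\sum_j\eta(p_j)\mathbf 1\{p_j\le x\pi\}$ has mean $MF(x\pi)$ and variance at most $M$. Lemma 1 and the continuity of $G$ then give
$$
\sum_{j\in\mathcal B}\eta(p_j)=T_0M+o_P(M)=(1-\alpha)r+o_P(M).
$$

Choose $0<x_1<x_2<x_0$ with $g(x_2)<g(x_1)$. The slope $\gamma=(G(x_2)-G(x_1))/(x_2-x_1)$ is then below $(1-\alpha)/\alpha$. Since $f$ is nonincreasing, $\Lambda(t)\le\gamma+o(1)$ uniformly in $t\ge x_2\pi$. With probability tending to one, every $j\notin\mathcal B$ has $p_j\ge x_2\pi$, and so
$$
\eta(p_j)\le1-\alpha-d+o(1),\qquad d:=1-\alpha-\frac{\gamma}{1+\gamma}>0 .
$$

Combining these estimates with $|\mathcal R|\ge r=(\rho+o_P(1))M$ gives
$$
\mathbb E[\mathrm{FDP}(\mathcal R)\mid p,\tilde p',\mathcal R]\ge\alpha+d\,\frac{|\mathcal R\setminus\mathcal B|}{|\mathcal R|}-o_P(1).
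$$
The error term can be taken bounded, so we may take expectations. By (12), $\mathbb E[|\mathcal R\setminus\mathcal B|/|\mathcal R|]\to0$. Since $r=O_P(M)$, this gives $|\mathcal R\setminus\mathcal B|=o_P(M)$. The pair $(\mathcal B,\mathcal R)$ has the same law under inputs $\tilde p$ and $\tilde p'$, which proves (b). ∎

### A.7 Proof of Corollary 1

Put $z=\Phi^{-1}(1-\pi)$. Mills' ratio gives $\Phi^{-1}(1-x\pi)=z+o(1)$ for fixed $x>0$, and $\Phi^{-1}(1-\pi^{2+o(1)})=(\sqrt2+o(1))z$. The density $f$ is nonincreasing once $z+h>0$, and $G\equiv\Phi(h)$.

Under the alternative, the pooled z-statistic has variance one and mean $\sqrt{1+N/n}\,(z+h)$. So the pooled evidence is strong if $N>n$ and weak if $N<n$.

Under the null, the two z-statistics have correlation $\nu=\sqrt{n/(n+N)}<1$. If both p-values are at most $a\pi$, the sum of the statistics is at least $2z+o(1)$. This has probability $\pi^{2/(1+\nu)+o(1)}=o(\pi)$. Hence Theorem 3(c) applies, with $T_S=\Phi(h)$. `SynthBH` contains $\mathcal B$, so by Lemma 1 its limiting power is exactly $\Phi(h)$.

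The remaining statements follow from Theorem 3(b), equation (10) and Theorem 4. ∎
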